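\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Nest}{\mathrm{Nest}}
\newcommand{\ridge}{\mathrm{ridge}}

\title{Accelerated Gradient Flow and Ridge Regression:\\
A Short Proof by Random Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For least squares regression, Sheng and Ali (2022) bounded the Bayes risk of
optimally stopped accelerated gradient flow by 1.5991 times that of optimally
tuned ridge regression. Their argument rests on the numerical solution of a
min-max problem involving Bessel functions. We give a short proof that can be
checked entirely by hand. The idea is to stop the flow at a random time, chosen
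so that the average risk is an algebraic function of the spectrum. The bound
then follows by completing squares, with the slightly smaller constant
$401/256 < 1.567$.
\end{abstract}

\section{INTRODUCTION}

Stopping an optimization method early regularizes its output, and in least
squares regression the natural benchmark for this effect is the ridge estimator
\citep{HoerlKe70}. \citet{AliKoTi19} showed that gradient flow matches the risk
of ridge up to a small constant factor. \citet[Theorem 1]{ShengAl22} obtained a
counterpart for the continuous-time limit of Nesterov's method
\citep{Nesterov83,SuBoCa16}: when both estimators are optimally tuned, the ratio
of their Bayes risks lies between 1 and 1.5991, for every design matrix.

The difficulty in the accelerated case is oscillation. The flow shrinks each
eigendirection by a factor involving the Bessel function $J_1$, and a fixed
stopping time catches some eigenvalues at an unfavorable phase.
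\citet{ShengAl22} fix the time, take the worst eigenvalue, and arrive at the
upper bound
\begin{equation} \label{eq:minmax}
  \min_{\tau \geq 0} \, \max_{x \geq 0} \;
  (1+x) \Big( g^2 + \frac{(1-g)^2}{x} \Big),
  \qquad g = \frac{2 J_1(\tau \sqrt{x})}{\tau \sqrt{x}},
\end{equation}
which they evaluate numerically. The constant 1.5991 is the output of this
computation, so a reader who wants to verify it must locate $\tau$ and then
bound an oscillating function on a half-line, to about four decimal places.

In this paper, we remove that step. The best stopping time is at least as good
as a random one, and for a suitable random time the oscillations average out
exactly. The shrinkage factor $g$ then satisfies
\[
  \E[g] = (1 + x/4)^{-3}, \qquad \E[g^2] = (1+x)^{-3/2}.
\]
Since the risk is quadratic in $g$, these two moments are all that we need.

\paragraph{Summary of Contributions.}
\begin{itemize}
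  \item We give a self-contained proof of the theorem of \citet{ShengAl22},
  under the same assumptions. It needs no numerical optimization, and no
  information about the zeros, extrema, or asymptotics of Bessel functions.
  \item We lower the constant from 1.5991 to $401/256 < 1.567$, using an
  explicit random stopping time whose law does not depend on the spectrum.
\end{itemize}

\paragraph{Outline.}
Section \ref{sec:bkgd} fixes notation and discusses earlier work. Section
\ref{sec:nest} contains the whole proof, and Section \ref{sec:disc} concludes.

\section{BACKGROUND}
\label{sec:bkgd}

\subsection{Least Squares, Ridge Regression, and Accelerated Gradient Flow}

Let $X \in \R^{n \times p}$ be an arbitrary fixed matrix, and suppose that
\begin{equation} \label{eq:model}
  y = X \beta_0 + \varepsilon,
\end{equation}
where $\beta_0$ and $\varepsilon$ are uncorrelated, have mean zero, and have
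covariances $(r^2/p) I$ and $\sigma^2 I$, with $r, \sigma > 0$. The Bayes risk
of an estimator is $\Risk(\hat\beta) = \E \| \hat\beta - \beta_0 \|_2^2$.

We compare two estimators. The first is ridge regression,
\[
  \hat\beta^\ridge(\lambda) = (X^T X + n \lambda I)^{-1} X^T y,
  \qquad \lambda \geq 0,
\]
with a pseudo-inverse at $\lambda = 0$. The second is accelerated gradient flow
$\hat\beta^\Nest(t)$, $t \geq 0$, the solution in
$C^1[0,\infty) \cap C^2(0,\infty)$ of
\begin{equation} \label{eq:ode}
  \ddot\beta(t) + \frac{3}{t} \dot\beta(t) = \frac{1}{n} X^T (y - X \beta(t)),
  \qquad \beta(0) = \dot\beta(0) = 0.
\end{equation}
Throughout, $v_1, \ldots, v_p$ are orthonormal eigenvectors of $X^T X / n$ with
eigenvalues $s_1, \ldots, s_p \geq 0$, and
\[
  \lambda^* = \frac{\sigma^2 p}{r^2 n}, \qquad
  x_i = \frac{s_i}{\lambda^*}, \qquad
  b_i = \frac{v_i^T X^T y}{n}.
\]

\subsection{Related Work}

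\paragraph{Implicit regularization.}
The closest work is \citet{ShengAl22}, whose proof is the only earlier one that
we know. They build on the analysis of gradient flow by \citet{AliKoTi19}, and
we follow both papers in comparing risks one eigendirection at a time. The
equation \eqref{eq:ode}, and its solution for quadratic losses, are due to
\citet{SuBoCa16}. Section \ref{sec:risk} rederives the little that we need from
these three papers. \citet{WangZhFu22} give related comparisons with ridge for a
different momentum flow.

\paragraph{Averaging and random times.}
Weighted averages of iterates are known to reproduce ridge regularization, both
without acceleration \citep{NeuRo18} and with it \citep{WuBrYa20}. In continuous
time, ridge is the mean of gradient flow at an exponential time; see
\citet{Jolakoski26}, who credits this identity to Tibshirani and also studies
the variance that the random time adds. Randomizing a duration in order to
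suppress resonance is a familiar device in Hamiltonian Monte Carlo
\citep{BouRabeeSa17}, and has been used in optimization too \citep{FuWi25}. We
use it here to bound the risk of the best single point on the path.

\paragraph{Bessel integrals.}
In the language of special functions, Lemma \ref{lem:moments} below evaluates
$\int_0^\infty t^3 K_1(t) J_1(ct) \, dt$ and
$\int_0^\infty t^2 K_1(t) J_1(ct)^2 \, dt$. Such integrals are classical, as is
the series for $J_1^2$ \citep[Chapters V and XIII]{Watson44}. We prove the lemma
directly, and claim only its application as new.

\section{NESTEROV ACCELERATION WITH RANDOM STOPPING}
\label{sec:nest}

\subsection{An Exact Expression for the Excess Risk}
\label{sec:risk}

Say that $\hat\beta$ has the (nonrandom) \emph{shrinkage factors}
$g_1, \ldots, g_p \in \R$ if
\begin{equation} \label{eq:shrink}
  v_i^T \hat\beta = (1 - g_i) \, b_i / s_i \quad \text{whenever } s_i > 0,
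\end{equation}
while $v_i^T \hat\beta = 0$ and $g_i = 1$ whenever $s_i = 0$ (in which case
$b_i = 0$). Ridge has this form, with $g_i = \lambda / (\lambda + s_i)$ for
$s_i > 0$.

For the flow, define the entire function
\[
  G(u) = \sum_{k \geq 0} \frac{(-u)^k}{k! \, (k+1)!}.
\]
Comparing coefficients gives $u G'' + 2 G' + G = 0$, so $g(t) = G(s t^2/4)$
satisfies
\begin{equation} \label{eq:homog}
  \ddot g + (3/t) \, \dot g + s g = 0,
\end{equation}
with $g(0) = 1$ and $\dot g(0) = 0$. Hence the estimator with shrinkage factors
$g_i = G(s_i t^2/4)$ solves \eqref{eq:ode}. Along any solution of
\eqref{eq:homog}, the energy $\dot g^2 + s g^2$ has derivative
$-6 \dot g^2 / t \leq 0$. This shows that $|G| \leq 1$ on $[0,\infty)$. Applied
coordinatewise to the difference of two solutions of \eqref{eq:ode}, it also
shows that the solution is unique.

\begin{lemma}[Excess risk of a shrinkage estimator] \label{lem:risk}
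Under the model \eqref{eq:model}, an estimator with shrinkage factors $g_i$ has
\begin{equation} \label{eq:risk}
  \Risk(\hat\beta) = \frac{r^2}{p} \sum_{i=1}^p
  \frac{1 + \Delta(x_i, g_i)}{1 + x_i},
  \qquad \text{where} \quad
  \Delta(x,g) = \frac{\big( (1+x) g - 1 \big)^2}{x}
\end{equation}
for $x > 0$, and $\Delta(0,1) = 0$.
\end{lemma}

\begin{proof}
A direction with $s_i = 0$ contributes $\E (v_i^T \beta_0)^2 = r^2/p$. If
$s_i > 0$, then by \eqref{eq:model} and \eqref{eq:shrink},
\[
  v_i^T (\hat\beta - \beta_0)
  = - g_i \, v_i^T \beta_0 + (1 - g_i) \frac{v_i^T X^T \varepsilon}{n s_i}.
\]
The two terms are uncorrelated, so the second moment is
\[
  \frac{r^2}{p} g_i^2 + \frac{\sigma^2 (1 - g_i)^2}{n s_i}
  = \frac{r^2}{p} \Big( g_i^2 + \frac{(1-g_i)^2}{x_i} \Big)
  = \frac{r^2}{p} \cdot \frac{1 + \Delta(x_i,g_i)}{1 + x_i}. \qedhere
\]
\end{proof}

\subsection{Shrinkage at a Random Time}

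Let $A$ and $B$ be independent gamma variables, with densities $a e^{-a}$ and
$b^2 e^{-b}/2$ on $(0,\infty)$. We choose them because the moments
\begin{equation} \label{eq:gamma}
  \E (AB)^k = \frac{(k+1)! \, (k+2)!}{2}
\end{equation}
turn the series for both $G$ and $G^2$ into binomial series.

\begin{lemma}[Two moments of the shrinkage factor] \label{lem:moments}
For all $z \geq 0$,
\[
  \E \big[ G(zAB) \big] = (1+z)^{-3}, \qquad
  \E \big[ G(zAB)^2 \big] = (1+4z)^{-3/2}.
\]
\end{lemma}

\begin{proof}
By Vandermonde's identity, the coefficient of $(-u)^k$ in $G(u)^2$ is
\[
  \frac{1}{((k+1)!)^2} \sum_{j=0}^k \binom{k+1}{j} \binom{k+1}{k-j}
  = \frac{1}{((k+1)!)^2} \binom{2k+2}{k}.
\]
For $0 \leq z < 1/4$, taking expectations term by term with \eqref{eq:gamma}
gives
\begin{align*}
  \E \big[ G(zAB) \big]
    & = \sum_{k \geq 0} \binom{k+2}{2} (-z)^k = (1+z)^{-3}, \\
  \E \big[ G(zAB)^2 \big]
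    & = \sum_{k \geq 0} \frac{(2k+1)!}{(k!)^2} (-z)^k = (1+4z)^{-3/2},
\end{align*}
where Fubini's theorem applies because these series converge absolutely. The
identities extend to all $z > 0$ because both sides are analytic there. Indeed,
for $f = G$ or $f = G^2$,
\[
  \E \big[ f(zAB) \big]
  = z^{-2} \int_0^\infty \E \big[ f(aB) \big] \, a e^{-a/z} \, da,
\]
and the right-hand side is holomorphic on $\operatorname{Re} z > 0$, since
$|f| \leq 1$ on $[0,\infty)$.
\end{proof}

\subsection{Risk Inflation Under Optimal Tuning}

We now combine the two lemmas.

\begin{theorem}[Optimally tuned flow versus optimally tuned ridge]
\label{thm:main}
Under the model \eqref{eq:model},
\[
  1 \leq
  \frac{\inf_{t \geq 0} \Risk(\hat\beta^\Nest(t))}
       {\inf_{\lambda \geq 0} \Risk(\hat\beta^\ridge(\lambda))}
  \leq \frac{401}{256} < 1.5991.
\]
\end{theorem}

\begin{proof}
Since $\Delta \geq 0$, Lemma \ref{lem:risk} shows that every point on either
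path has risk at least $R^* = (r^2/p) \sum_{i} (1+x_i)^{-1}$. Ridge attains
$R^*$ at $\lambda = \lambda^*$, where $g_i = 1/(1+x_i)$. So the denominator
equals $R^*$, and the lower bound holds.

For the upper bound, write $R(t) = \Risk(\hat\beta^\Nest(t))$ and let
\[
  T = \sqrt{AB / \lambda^*}.
\]
We have $\inf_t R(t) \leq \E [R(T)]$, and the shrinkage factors at time $T$ are
$G(x_i AB/4)$. By \eqref{eq:risk}, it therefore suffices to show that
$g = G(xAB/4)$ satisfies $\E [\Delta(x,g)] \leq 145/256$ for every $x > 0$.

Put $w = \sqrt{1+x}$ and $q = (1 + x/4)^{-1}$. Lemma \ref{lem:moments} with
$z = x/4$ gives $\E[g] = q^3$ and $\E[g^2] = w^{-3}$. Expanding the square in
$\Delta$, and using $w^2 - 1 = x$ and $1 - q = xq/4$, we get
\[
  \E [\Delta(x,g)]
  = \frac{w - 2(1+x) q^3 + 1}{x}
  = \frac{w-1}{x} + \frac{2(1-q^3)}{x} - 2q^3
  = \frac{1}{1+w} + \frac{q + q^2 - 3q^3}{2}.
\]
As $w \geq 1$, we have $(1+w)^2 \geq 4 + x = 4/q$, and so
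$1/(1+w) \leq \sqrt{q}/2 \leq (1+q)/4$. Hence
\[
  \E [\Delta(x,g)]
  \leq \frac{1 + 3q + 2q^2 - 6q^3}{4}
  = \frac{145}{256} - \Big( q - \frac{9}{16} \Big)^2
    - \frac{3q}{2} \Big( q - \frac12 \Big)^2
  \leq \frac{145}{256}. \qedhere
\]
\end{proof}

The proof also supplies a stopping rule. If $T$ is drawn independently of the
data, then $\hat\beta^\Nest(T)$ has risk at most $(401/256) R^*$, and drawing
$T$ requires only $\lambda^*$. The deterministic time whose existence follows
may depend on the spectrum, whereas the computation \eqref{eq:minmax} selects a
fixed multiple of $(\lambda^*)^{-1/2}$. This distinction plays no role in the
theorem of \citet{ShengAl22}, which concerns the infimum over $t$.

\section{CONCLUSION}
\label{sec:disc}

Averaging over the stopping time reduces the comparison between accelerated
gradient flow and ridge regression to two binomial series and a cubic
inequality. We chose the law of $T$ to keep the algebra short, and we do not
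claim that $401/256$ is sharp. It would be interesting to determine the best
constant, and to see whether random stopping also simplifies the analysis of
heavy ball flow, or of Nesterov's method in discrete time.

\end{document}
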